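# Testing simplices and other convex bodies from random samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplex can be learned efficiently from uniformly random samples, provided that the samples do come from a simplex. We ask whether this promise can be checked from the samples, and show that it can. More generally, for every convex body $H\subseteq\mathbb R^n$, we can test whether an unknown convex body equals $H$ or is $\epsilon$-far from it in total variation using $O(n^2\log n/\epsilon^2)$ samples. In contrast, learning an unknown body, or even estimating its volume, takes superpolynomially many samples. The test extends to all log-concave inputs and tolerates an error of about $\epsilon/n$ in $H$. When $H$ is a ball, both the sample size and the tolerance are optimal up to logarithmic factors. We also prove that the first three moments determine a simplex among all convex bodies, with polynomial stability.

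## 1 Introduction

Given uniformly random points from an unknown convex body in $\mathbb R^n$, can we tell whether the body is a simplex? Chapter 3 of Anderson's thesis [1], based on work with Goyal and Rademacher [2], recovers a simplex from its first three moments in polynomial time. On another input the algorithm may still return a simplex $H$, and nothing is claimed about it.

It is easy to check that fresh samples fall in $H$. The difficulty is to check that the input *fills* $H$, since there are no negative examples. Without an assumption on the input this is impossible: samples from a fine random subset of half the volume look like samples from $H$. Convexity may not seem to help, because a convex body can lose half its volume through caps so small that no two sample points would fall in the same one. We show that convexity is nevertheless enough, for every $H$.

**Previous work.** Learning a general convex body requires $2^{\Omega(\sqrt n)}$ samples [9], and Eldan [7] showed that polynomially many samples do not determine its volume. A simplex can be learned from $\tilde O(n^2/\epsilon)$ samples if running time is ignored [16]. The idea of a learner that checks its distributional assumption is due to Rubinfeld and Vasilyan [17]. In statistics, distance to the boundary has been used to test uniformity [3].

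The closest work is that of De, Nadimpalli and Servedio [5, 6]. They distinguish the standard Gaussian from its restriction to an unknown convex set with $O(n/\epsilon^2)$ samples. We take from them the idea of bounding the growth of a convex set under dilation by isoperimetry. For symmetric sets, dilation inequalities of this kind appear in [14]. The statistic in [6] is specific to the Gaussian, and the answer for convex bodies turns out to be quadratic in $n$. We know of no earlier polynomial bound for testing identity to a general convex body.

Kousholt and Schulte [13] determine certain convex bodies from finitely many moments, with the order given by the degree of a polynomial describing the body. For a simplex that degree is $n+1$.

**Our results.** Let $\psi=O(\sqrt{\log n})$ be the isoperimetric constant defined in Section 2. Distances between bodies are total variation distances between their uniform distributions. The letters $c,C$ denote positive absolute constants that may change from line to line.

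**Theorem 1 (Testing a hypothesis).** *Let $H\subseteq\mathbb R^n$ be a convex body given by a membership oracle, and let $0<\epsilon<1$. Given $O(n^2\psi^2/\epsilon^2)$ samples from a convex body $K$, Algorithm 1 runs in polynomial time and, with probability at least $0.9$,*

- *accepts if $d_{TV}(K,H)\le c\epsilon/(n\psi)$;*
- *rejects if $d_{TV}(K,H)\ge\epsilon$.*

*If the mean and covariance of $H$ are given, the same holds for samples from any log-concave distribution, with $\psi\log(2\psi/\epsilon)$ in place of $\psi$.*

**Theorem 2 (Testing simplices).** *There is an algorithm that takes samples from a log-concave distribution $P$ and either rejects or outputs a simplex. With probability at least $0.8$, any simplex it outputs is within distance $\epsilon$ of $P$, and it does not reject if $P$ is uniform on a simplex. It can be implemented (a) in time $\mathrm{poly}(n,1/\epsilon)$, or (b) with $\tilde O(n^2/\epsilon^2)$ samples and no bound on the time.*

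The moments used in [1, 2] already exclude all other convex bodies.

**Theorem 3 (Three moments).** *Let $\Delta$ be an isotropic simplex and $K$ a convex body. Suppose that for every unit vector $v$ and $k=1,2,3$,*
$$\bigl|\mathbb E_{X\in K}\langle v,X\rangle^k-\mathbb E_{X\in\Delta}\langle v,X\rangle^k\bigr|\le\eta .$$
*Then $d_{TV}(K,\Delta)\le C\psi\, n^{3/2}\eta^{1/8}$.*

Neither the $n^2$ nor the gap of $n$ in Theorem 1 can be improved, apart from logarithms.

**Theorem 4 (Lower bounds).** *Let $B$ be the unit ball and $e^{-cn}\le\epsilon\le c$. Consider a test that uses $m$ samples and rejects, with probability at least $2/3$, each convex body $K$ with $d_{TV}(K,B)\ge\epsilon$.*

*(a) If it accepts $B$ with probability at least $2/3$, then $m\ge cn^2/(\epsilon\log(n/\epsilon))^2$.*

*(b) It accepts some convex body $K$ with $d_{TV}(K,B)\le C\epsilon\log^4(m/\epsilon)/n$ with probability less than $2/3$.*

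These lower bounds concern the ball. We do not determine the optimal sample size for simplices, and the exponents in Theorem 3 are not optimized.

**Idea of the algorithm.** Shrink $H$ towards the sample mean by the factor $s=1-1/n$. If $K=H$, the shrunken copy receives an $s^n$ fraction of the samples. We show that if $K\subseteq H$ misses an $\epsilon$ fraction of $H$, then the copy receives more, by at least $c\epsilon/(n\psi)$. So it is enough to count the samples in $H$ and in the copy.

**Idea of the analysis.** Shrinking $H$ is the same as dilating $K$. By isoperimetry, a substantial amount of the boundary of $K$ lies in the interior of $H$. A dilation about a point deep inside $K$ moves all of that boundary outwards, so $K$ gains volume inside $H$.

## 2 Preliminaries

Throughout, $n\ge2$, and log-concave distributions have densities. We write $u_K$ for the uniform distribution on $K$, and $P_H$ for $P$ conditioned on $H$. A distribution $\nu$ has mean $b_\nu$ and covariance $\Sigma_\nu$, and $\|x\|_\nu=|\Sigma_\nu^{-1/2}x|$. For $\nu=u_H$ we use the subscript $H$. The *depth* of a point is the infimum of the masses of the closed halfspaces containing it.

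We use the following facts about log-concave distributions. For the first three, see [15].

1. Their marginals, restrictions to convex sets and one-dimensional distribution functions are log-concave.
2. On the line, with mean $0$ and variance $1$, the density is at most $1$ everywhere and at least $c$ on $[-c,c]$, and $\Pr(|X|>t)\le e^{1-t}$. In the plane, with identity covariance, the density is at most $C$.
3. The mean has depth at least $1/e$. By Fact 2, any point $z$ therefore has depth at least $1/e-\|z-b_\nu\|_\nu$.
4. An isotropic convex body contains the unit ball and lies in the ball of radius $n+1$ [10].
5. If $X\in\mathbb R^n$ has density $e^{-V}$, then $\operatorname{Var}V(X)\le n$ [8].

Let $\psi\ge1$ be the least number such that
$$\int\Bigl|h-\int h\,d\nu\Bigr|\,d\nu\le\psi\int|\nabla h|\,d\nu \tag{1}$$
for all bounded $C^1$ functions $h$ and all log-concave $\nu$ on $\mathbb R^n$ with identity covariance. Klartag [12] proved $\psi\le C\sqrt{\log n}$. Any better bound improves our results accordingly.

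## 3 Growth under dilation

In the next two lemmas, $\mu$ is a log-concave distribution with bounded support, and $W:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous with $W(0)=0$. Put
$$Z(s)=\int e^{-W(sx)}\,d\mu(x),\qquad \delta=1-Z(1),\qquad q=\frac{e^{-W}\mu}{Z(1)},$$
where we assume $Z(1)>0$. Note that $W(sx)$ is nondecreasing in $s\ge0$.

**Lemma 5.** *If $W$ is finite and $C^1$, and the origin has $q$-depth at least $1/4$, then*
$$I:=\int\langle\nabla W(x),x\rangle\,dq(x)\ge\frac{\delta}{290\,\psi}.$$

*Proof.* The covariances of $q$ and $\mu$ may be very different, so we apply (1) to an intermediate distribution. For $\lambda\in[0,1]$, let $\nu$ be the log-concave distribution proportional to $e^{-(1-\lambda)W}\mu$. Put $h=e^{-\lambda W}$ and $\bar h=\int h\,d\nu$. As $\lambda$ goes from $0$ to $1$, $\bar h$ goes continuously from $1$ to $Z(1)$. Choose $\lambda$ with $\bar h=\max\{Z(1),1/2\}$. Then $q=h\nu/\bar h\le2\nu$. The statement is invariant under linear maps, so assume that $\nu$ has identity covariance.

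The one-dimensional marginals of $q$ have density at most $2$. Hence every $y$ with $|y|\le1/16$ has depth at least $1/8$. By convexity, $W\ge W(y)$ on a halfspace containing $y$, and $W(x)\le\langle\nabla W(x),x\rangle$. Therefore
$$W(y)\le8\int W\,dq\le 8I.$$
Convexity also gives $\langle\nabla W(x),y\rangle\le\langle\nabla W(x),x\rangle+W(y)$. Maximizing over $|y|\le 1/16$ and integrating, we get $\int|\nabla W|\,dq\le144I$.

Now use $0\le1-h\le W$, $|\nabla h|\le h|\nabla W|$ and (1):
$$\frac\delta2\le1-\bar h=\int(1-h)\,dq+\int(h-\bar h)\,dq
\le I+\frac1{\bar h}\int|h-\bar h|\,d\nu\le I+\psi\int|\nabla W|\,dq .$$
The right side is at most $145\psi I$. ∎

**Lemma 6.** *If the origin has $q$-depth at least $0.3$, then for $0<s\le1$,*
$$Z(s)/Z(1)\ge1+c(1-s)\delta/\psi .$$

*Proof.* The Moreau envelopes of $W$ are convex, $C^1$ and nonnegative, vanish at $0$, and increase to $W$. By dominated convergence, it is enough to treat finite $C^1$ functions $W$ and depth at least $0.29$.

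If $Z(s)\ge(1+\delta/10)Z(1)$, we are done. Otherwise, for $t\in[s,1]$, the distribution $e^{-W(t\,\cdot)}\mu/Z(t)$ is at least $q/1.1$, so it gives the origin depth at least $1/4$. Also $1-Z(t)\ge0.9\delta$. Lemma 5 applied to $W(t\,\cdot)$ gives $-tZ'(t)/Z(t)\ge c\delta/\psi$. Integrate over $[s,1]$. ∎

Write $H_{z,s}=z+s(H-z)$.

**Proposition 7.** *Let $L\subseteq H$ be convex bodies, and let $z$ have $u_L$-depth at least $0.3$. Then for $0<s\le1$,*
$$u_L(H_{z,s})\ge s^n\bigl(1+c(1-s)\,d_{TV}(L,H)/\psi\bigr).$$

*Proof.* A point of positive depth lies in $L$. Move $z$ to the origin. Apply Lemma 6 with $\mu=u_H$ and with $W$ equal to $0$ on $L$ and $\infty$ elsewhere. Then $\delta=d_{TV}(L,H)$ and $Z(s)/Z(1)=s^{-n}u_L(sH)$. ∎

A log-concave density may also contain an exponential tilt. To first order, dilation about the mean does not detect a tilt, so we compare means as well.

**Proposition 8.** *Let $q$ be log-concave and supported in $H$. Let $s=1-1/n$ and $0<\kappa<1$. Suppose that*
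$$\|z-b_q\|_q\le\kappa/\sqrt n,\qquad \|z-b_H\|_H\le\kappa,\qquad q(H_{z,s})\le s^n(1+\kappa/n).$$
*Then $d_{TV}(q,u_H)\le C\psi\kappa\log(2/\kappa)$.*

*Proof.* We may assume that $\psi\kappa$ is below any fixed constant, that $z=0$, and that $\Sigma_H$ is the identity. Write the density of $q$ as $e^{-V}$, with $V$ convex and lower semicontinuous. The origin has depth at least $0.36$, so it is interior to the support. Taking a subgradient there, write
$$V=V(0)+\ell+W,$$
where $\ell$ is linear, $W\ge0$ is convex and $W(0)=0$.

**Step 1: the tilt contributes little.** Put $J=\int W\,dq<\infty$. Since $V(sx)\le sV(x)+(1-s)V(0)$,
$$1+\frac\kappa n\ge\int_He^{-V(sx)}dx\ge\int e^{(\ell+W)/n}dq\ge1+\frac{\ell(b_q)+J}{n}. \tag{2}$$
Let $\sigma$ be the standard deviation of $\ell$ under $q$. Facts 2 and 5 give
$$\sigma\le4\int|\ell-\ell(b_q)|\,dq\le4(\sqrt n+2J).$$
Thus $|\ell(b_q)|\le\sigma\|b_q\|_q\le4\kappa(1+2J)$. With (2), this yields $J\le C\kappa$, $|\ell(b_q)|\le C\kappa$ and $\sigma\le C\sqrt n$. Subtracting $\int e^{\ell/n}dq\ge1-C\kappa/n$ from the first inequality in (2), we obtain
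$$e^{-V(0)}\int_He^{-s\ell(x)}\bigl(e^{-W(sx)}-e^{-W(x)}\bigr)dx\le C\kappa/n. \tag{3}$$

**Step 2: $q$ is close to a tilt.** Let $H'=H\cap\{\ell\ge-Mn\}$, where $M$ is a large absolute constant. By Chebyshev's inequality, $q(H')\ge0.99$. So the origin has depth at least $0.35$ for $q'=q_{H'}$.

Let $\mu$ have density proportional to $e^{-\ell}$ on $H'$, and define $Z$ and $\delta$ from $\mu$ and $W$ as above. Then $q'=e^{-W}\mu/Z(1)$. The integrand in (3) is nonnegative, and $e^{-s\ell}\ge e^{-M}e^{-\ell}$ on $H'$. Hence
$$e^{-M}q(H')\bigl(Z(s)/Z(1)-1\bigr)\le C\kappa/n .$$
Lemma 6 gives $\delta\le Ce^M\psi\kappa\le1/2$. Note that $(1-\delta)q'\le\mu$, so $d_{TV}(q',\mu)\le\delta$.

**Step 3: the tilt is small.** If $\ell=0$, we are done. Otherwise write $\ell=r\xi$, where $r>0$ and $\xi$ is a linear functional of norm one. Under $u_H$, the density of $\xi$ is at most $1$ everywhere and at least an absolute constant $c_0$ on $[-c_0,c_0]$. Since $\mu(\xi\ge0)\ge q'(\xi\ge0)/2\ge1/6$, comparing the masses on the two sides of $0$ gives
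$$c_0\bigl(e^{\min\{c_0r,Mn\}}-1\bigr)\le5.$$
For large $M$ this forces $r\le C_0$, with $C_0$ independent of $M$. Take $M\ge2C_0$. By Fact 4, $H'=H$, so $q'=q$.

Jensen's inequality gives $\int e^{-\ell}du_H\ge1/2$. Thus $\mu\le2u_H$ on $\{\xi\ge0\}$, and Chebyshev's inequality gives $\mu(0\le\xi\le10)\ge1/12$. By Fact 2, the variance of $\xi$ is at most $C$ under $\mu$, and hence also under $q\le2\mu$. It follows that $|\xi(b_q)|\le C\kappa$. The measure $\mu-(1-\delta)q$ is at most $\mu$ and has mass $\delta$, so the tail bound in Fact 2 gives
$$|\xi(b_\mu)-\xi(b_q)|\le C\delta\log(2/\delta).$$

Let $d=d_{TV}(\mu,u_H)$. Adding Pinsker's inequality in the two directions,
$$4d^2\le r\bigl(\xi(b_H)-\xi(b_\mu)\bigr)\le Cr\bigl(\kappa+\delta\log(2/\delta)\bigr).$$
On the other hand, $\log(d\mu/du_H)$ is affine in $\xi$ with slope $-r$. Its absolute value is therefore at least $c_0r/2$ on one of the intervals $\pm[c_0/2,c_0]$, which gives $d\ge cr$. Hence $d\le C(\kappa+\delta\log(2/\delta))$. Finally, $d_{TV}(q,u_H)\le\delta+d$. ∎

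## 4 Testing a hypothesis

> **Algorithm 1.** Testing identity to a convex body.
>
> **Input:** A convex body $H$, samples from $P$, and a parameter $0<\kappa<1/4$.
> **Output:** Accept or reject.
>
> 1. Let $m=\lceil Cn^2/\kappa^2\rceil$ and $s=1-1/n$. Draw $4m$ samples. Reject if more than a $\kappa$ fraction lie outside $H$. Otherwise keep the first $2m$ that lie in $H$.
> 2. Let $z$ be the average of the first $m$ kept samples.
> 3. Reject if $\|z-b_H\|_H>\kappa$. (Omit this step if $P$ is known to be uniform on a convex body.)
> 4. Reject if the fraction of the other $m$ kept samples that lie in $H_{z,s}$ exceeds $s^n(1+\kappa/(2n))$. Otherwise accept.

Given that Step 1 passes, the kept samples are independent with distribution $q=P_H$. We use $s^n\ge1/4$ below.

**Lemma 9.** *If $P(H)\ge1-\kappa/2$ and $d_{TV}(P_H,u_H)\le c\kappa/n$, then Algorithm 1 accepts with probability at least $0.9$.*

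*Proof.* By Chebyshev's inequality, Step 1 passes with probability at least $0.99$. Fact 4 and the bound on the total variation distance give $\|b_q-b_H\|_H\le\kappa/2$ and $\int\|x-b_H\|_H^2\,dq\le2n$. So Step 3 passes with probability at least $0.99$.

Since $z\in H$, we have $u_H(H_{z,s})=s^n$, and hence $q(H_{z,s})\le s^n+c\kappa/n$. With probability at least $0.99$, the fraction in Step 4 is within $\kappa/(20n)$ of $q(H_{z,s})$. In that case the algorithm accepts. ∎

*Proof of Theorem 1.* Take $\kappa=c\epsilon/\psi$ for convex bodies, and $\kappa=c\epsilon/(\psi\log(2\psi/\epsilon))$ for log-concave inputs. Acceptance follows from Lemma 9.

Suppose that $d_{TV}(P,u_H)\ge\epsilon$. If $P(H)<1-2\kappa$, then Step 1 rejects with probability at least $0.99$. Otherwise $d_{TV}(q,u_H)\ge\epsilon/2$. Since $\mathbb E\|z-b_q\|_q^2=n/m$, with probability at least $0.9$ we have $\|z-b_q\|_q\le\kappa/\sqrt n$ and a sampling error of at most $\kappa/(20n)$ in Step 4.

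On this event, acceptance would imply $q(H_{z,s})\le s^n(1+\kappa/n)$. For a convex body, this contradicts Proposition 7 with $L=K\cap H$, where the depth condition comes from Fact 3. For a log-concave input, together with Step 3 it contradicts Proposition 8. ∎

## 5 Testing simplices

*Proof of Theorem 2.* We first compute a candidate simplex $H$, then run Algorithm 1 on fresh samples and output $H$ if it accepts. Theorem 1 guarantees the accuracy of the output. It remains to find a candidate satisfying Lemma 9 when $P=u_K$ and $K$ is a simplex.

(a) The algorithm of [1, Chapter 3] learns a simplex to total variation distance $\tau$, with probability $0.99$, in time $\mathrm{poly}(n,1/\tau)$. Run it with $\tau=c\kappa/n$. Reject if it does not return a full-dimensional simplex within its time bound.

(b) Lemma 9 allows a larger error when $H$ lies almost entirely inside $K$. Put $N=n+1$, $k=\lceil C\log(n/\kappa)\rceil$ and $\gamma=c\kappa/(nk)$. Let $\hat P$ be the empirical distribution of $C(n/\gamma)\log(1/\gamma)=\tilde O(n^2/\epsilon)$ samples. By the relative deviation bounds for VC classes [18], with probability at least $0.99$ every halfspace $D$ satisfies
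$$\hat P(D)\le2u_K(D)+\gamma,\qquad u_K(D)\le2\hat P(D)+\gamma .$$
Choose any simplex $S$ that satisfies these inequalities in place of $K$, and reject if there is none. Then each of $u_S(D)$ and $u_K(D)$ is at most four times the other plus $3\gamma$. Applying this to the halfspaces outside the facets of $S$ gives
$$\operatorname{vol}S/\operatorname{vol}K\ge u_K(S)\ge1-3N\gamma .$$

Let $\beta$ be $N$ times a barycentric coordinate of $K$. For $0\le t\le1$,
$$u_K(\beta\le t)=1-(1-t/N)^n\in[t/3,t].$$
So the log-concave function $F(t)=u_S(\beta\le t)$ has $F(0)\le3\gamma$ and $F(120\gamma)\ge9\gamma$. Log-concavity gives $F(-120k\gamma)\le e^{-k}$. Also $\beta(b_S)\ge c$, because $F(\beta(b_S))\ge1/e$.

Let $H$ be $S$ shrunk towards $b_S$ by the factor $1-Ck\gamma$. Then $u_H(\beta<0)\le e^{-k}$ for each of the $N$ coordinates. Consequently
$$d_{TV}(P_H,u_H)\le Ne^{-k},\qquad P(H)\ge(1-Ne^{-k})(1-Ck\gamma)^n(1-3N\gamma)\ge1-\kappa/2,$$
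as required. ∎

The argument for (a) applies to any class of convex bodies with efficient membership tests that can be properly learned in total variation.

## 6 Three moments determine a simplex

*Proof idea.* The Gamma scaling of [1, 2] turns a simplex into a product of exponentials, and any other convex body into a log-concave distribution. Three moments force each coordinate to be nearly exponential. This fixes the mass near each facet, and Proposition 7 then leaves no room for missing volume. The one-dimensional step is a classical sign-change argument [11]. The extremality of the exponential for the third moment appears in [4].

*Proof of Theorem 3.* We may assume $\eta\le cn^{-12}$. Let $N=n+1$, and let $\beta_1,\dots,\beta_N$ be $N$ times the barycentric coordinates of $\Delta$. By Fact 4, $\beta_i(x)=1+\langle v_i,x\rangle$ with $|v_i|\le1$.

Take independent $X\sim u_K$ and $G\sim\mathrm{Gamma}(N,1)$, and put $Y_i=G\beta_i(X)/N$. The vector $Y$ has density proportional to $e^{-\sum y_i}$ on the convex cone over $\beta(K)$, so it is log-concave. When $K=\Delta$, its coordinates are independent standard exponentials. By hypothesis, the covariances of $Y$ and the first three moments of each $Y_i$ are within $C\eta$ of their values in that case.

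Let $f$ be the density of $Y_i$, and let $f_0(y)=e^{-y}1_{y\ge0}$. The set $\{y>0:f(y)>f_0(y)\}$ is an interval. Call its endpoints $y_1\le y_2$, taking both to be $0$ if it is empty. Define
$$Q(y)=y\cdot\frac{y-y_1}{1+y_1}\cdot\frac{y_2-y}{1+y_2},$$
where the last factor is $1$ if $y_2=\infty$. The coefficients of $Q$ are bounded, and $Q\,(f-f_0)\ge0$ almost everywhere. Hence $\int|Q|\,|f-f_0|\le C\eta$.

For $\tau\le1/2$, each factor of $Q$ has absolute value at most $\tau$ on a set of $f_0$-mass at most $C\tau$. Therefore $\int(f_0-f)_+\le C\tau+C\eta/\tau^3$. Taking $\tau=\eta^{1/4}$, each $Y_i$ is within total variation distance $\gamma=C\eta^{1/4}$ of an exponential.

In particular, $u_K(\Delta)\ge1-N\gamma$. By Fact 3, the origin has depth at least $0.3$ for $L=K\cap\Delta$. Put $\delta=d_{TV}(L,\Delta)$ and $t=\sqrt{\gamma/N}$. The event $\min_iY_i\ge t$ says that $G\ge Nt$ and $X\in(1-Nt/G)\Delta$. Proposition 7 gives
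$$
\begin{aligned}
\Pr(\min_iY_i\ge t)&\ge(1-N\gamma)\,\mathbb E\Bigl[\Bigl(1-\frac{Nt}G\Bigr)_+^n\Bigl(1+\frac{c\delta}{\psi}\frac{Nt}{G}\Bigr)\Bigr]\\
&=(1-N\gamma)\,e^{-Nt}\Bigl(1+\frac{c\delta}\psi\,\mathbb E\frac{Nt}{G+Nt}\Bigr)\\
&\ge1-N\gamma-Nt+c\delta t/\psi .
\end{aligned}
$$
The equality is a shift in the Gamma integral, and the last step uses Jensen's inequality.

By Fact 2, each pair $(Y_i,Y_j)$ has density at most $C$. Bonferroni's inequality for the events $\{0\le Y_i<t\}$ therefore gives
$$\Pr(\min_iY_i\ge t)\le1-Nt+N\gamma+CN^2t^2.$$
Comparing the two bounds, $\delta\le C\psi N^{3/2}\sqrt\gamma$. Finally, $d_{TV}(K,\Delta)\le N\gamma+\delta$. ∎

## 7 Lower bounds for the ball

Following Eldan [7], we remove a Poisson collection of small caps from $B$, so that the samples reveal only a radial profile. For part (b) we match two profiles by interpolation, in the spirit of the moment-matching lower bounds in [19].

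Put $u=u_B$ and $p=(n-1)/2$. For $x\in B$, write $r=|x|$ and $w=r^{-2}-1$. For $0<a\le1$, let $h=\sqrt{a/(1+a)}$. Define a measure $\Pi_a$ on caps $\{x\in B:\langle\theta,x\rangle>t\}$ by taking $\theta$ uniform on the sphere, and giving $t$ an atom of mass $h$ at $h$ plus Lebesgue measure on $(h,1)$. The caps containing $x$ have measure
$$\mathbb E\bigl[r\theta_1 1_{r\theta_1>h}\bigr]\ \propto\ r(1-h^2/r^2)_+^p .$$
Rescale $\Pi_a$ so that this equals $1$ at $r=1$. It then equals
$$\lambda_a(x)=r(1-aw)_+^p .$$
Each cap lies in a ball of radius $\sqrt{1-h^2}$, so its $u$-measure is at most $(1+a)^{-n/2}\le e^{-na/4}$.

Fix $j=\lceil C\log(m/\epsilon)\rceil$ and $a_0=4j/n$.

**Lemma 10.** *Let $a_i\in[a_0,1]$ and $\alpha_i\ge0$, with $\sum\alpha_i\le1$. Obtain $K$ from $B$ by removing a Poisson process of caps with intensity $\sum\alpha_i\Pi_{a_i}$. Put*
$$\lambda=\sum\alpha_i\lambda_{a_i},\qquad v=\int e^{-\lambda}du,\qquad \pi=e^{-\lambda}u/v .$$
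*Then $u(K)$ has mean $v$ and variance at most $e^{-j}$. The joint law of $m$ samples from $K$, averaged over $K$, is within distance $0.01$ of $\pi^{\otimes m}$.*

*Proof.* We have $\Pr(x\in K)=e^{-\lambda(x)}$. Let $\lambda(x,y)$ be the intensity of caps containing both $x$ and $y$. Every cap has measure at most $e^{-j}$, so
$$\iint\lambda(x,y)\,du\,du\le e^{-j}\int\lambda\,du\le e^{-j}.$$
The covariance of $1_K(x)$ and $1_K(y)$ is at most $\lambda(x,y)$, which proves the variance bound.

Generate samples from $K$ by rejection from $u$. Generate samples from $\pi$ by keeping each proposal $x$ independently with probability $e^{-\lambda(x)}\ge1/e$. By Markov's inequality, $1000m$ proposals suffice for the second scheme except with probability $0.003$.

Condition on these proposals, and put $\Lambda=\sum_{i<k}\lambda(x_i,x_k)$. Ignoring caps that contain two or more proposals changes the first scheme with probability at most $\Lambda$. It also makes the decisions independent, with acceptance probabilities that differ from those of the second scheme by at most $2\Lambda$ in total. The schemes can thus be coupled with failure probability at most $0.003+3\mathbb E\Lambda\le0.003+Cm^2e^{-j}\le0.01$. ∎

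*Proof of Theorem 4(a).* We may assume $m\le n^2/\epsilon^2$, so that $j\le C\log(n/\epsilon)$ and $j/n$ is small. Bernoulli's inequality gives
$$0\le1-\lambda_{a_0}\le(1+pa_0)w\le3jw .$$
Since $\int w^2du=8/((n-2)(n-4))$, we get $\|1-\lambda_{a_0}\|_{L^2(u)}\le Cj/n\le1/2$.

Use the intensity $8\epsilon\Pi_{a_0}$. Then $1-v\ge\frac12\int\lambda\,du\ge2\epsilon$. By Lemma 10 and Chebyshev's inequality, $d_{TV}(K,B)=1-u(K)\ge\epsilon$ with probability at least $0.99$. The test must therefore distinguish $\pi^{\otimes m}$ from $u^{\otimes m}$ with constant advantage. But
$$\chi^2(\pi\,\|\,u)=\operatorname{Var}_u(e^{-\lambda})/v^2\le C(\epsilon j/n)^2,$$
so $m\ge cn^2/(\epsilon j)^2$. ∎

*Proof of Theorem 4(b).* We may assume that $j^4/n$ is small, since otherwise a body at distance exactly $\epsilon$ proves the claim. We construct two profiles that differ by nearly a constant, one of which removes very little volume.

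Put $a_i=i^2/(6j^3)$ for $1\le i\le j$, so that $a_1\ge2a_0$. Define a linear functional on polynomials of degree at most $j$ by
$$\mathcal L(a^l)=(-1)^l\binom{1/2}{l}\Big/\binom pl .$$
It satisfies $|\mathcal L(a^l)|\le(j/p)^l\le a_0^l$. Let $\omega_0,\dots,\omega_j$ be its values on the Lagrange basis for the nodes $a_0,\dots,a_j$. Then $\sum_i\omega_ia_i^l=\mathcal L(a^l)$ for $0\le l\le j$. For $i\ge1$,
$$|\omega_i|\le\prod_{l\ne i}\frac{a_l+a_0}{|a_l-a_i|}
\le\frac{4a_0}{a_i}\prod_{\substack{1\le l\le j\\ l\ne i}}\Bigl(1+\frac1{2l^2}\Bigr)\frac{l^2}{|l^2-i^2|}\le\frac{24a_0}{a_i}.$$
Here we used that the product of the factors $l^2/|l^2-i^2|$ is $2(j!)^2/((j-i)!(j+i)!)\le2$. Thus $\sum_{i\ge1}|\omega_i|\le Cj^4/n\le1/2$. Since $\sum_i\omega_i=1$, we have $\omega_0\in[1/2,3/2]$.

By the choice of $\mathcal L$, the function
$$F(w)=\sum_i\omega_i(1-a_iw)^p-(1+w)^{1/2}$$
has a zero of order at least $j+1$ at $0$. It is analytic and bounded by $C$ on the complex disc $|w|\le w_0:=6j/p$, where $|a_iw|\le1/p$. By the Schwarz lemma, $|F(w)|\le Ce^{-j}$ for $0\le w\le w_0/e$. The rest of $B$ has measure $(1+w_0/e)^{-n/2}\le e^{-j}$.

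Let $\omega_i^\pm$ be the positive and negative parts of $\omega_i$. Define $K^\pm$, $\lambda^\pm$ and $\pi^\pm$ by Lemma 10 with weights $16\epsilon\,\omega_i^\pm$. Since $r(1+w)^{1/2}=1$,
$$\lambda^+-\lambda^-=16\epsilon\bigl(1+rF(w)\bigr)\qquad\text{for }w\le w_0/e .$$
The constant term disappears on normalizing, so $d_{TV}(\pi^+,\pi^-)\le Ce^{-j}$. The laws of $m$ samples from $K^+$ and from $K^-$ are therefore within distance $0.03$.

The intensity defining $K^+$ is at least $8\epsilon\Pi_{a_0}$. As in part (a), $K^+$ is $\epsilon$-far from $B$ with probability at least $0.99$. So the test accepts $K^-$ with overall probability at most $1/3+0.04$. On the other hand,
$$\mathbb E\,d_{TV}(K^-,B)\le\int\lambda^-du\le C\epsilon j^4/n .$$
By Markov's inequality, $K^-$ is within $100$ times this distance of $B$ with probability at least $0.99$. One of these bodies is accepted with probability less than $2/3$. ∎

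## References

[1] J. Anderson. *Geometric Methods for Robust Data Analysis in High Dimension.* PhD thesis, Ohio State University, 2017. arXiv:1705.09269.

[2] J. Anderson, N. Goyal, L. Rademacher. Efficient learning of simplices. COLT 2013.

[3] J. R. Berrendero, A. Cuevas, F. Vázquez-Grande. Testing multivariate uniformity: the distance-to-boundary method. *Canad. J. Statist.* 34, 2006.

[4] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT 2015.

[5] A. De, S. Nadimpalli, R. Servedio. Convex influences. ITCS 2022.

[6] A. De, S. Nadimpalli, R. Servedio. Testing convex truncation. SODA 2023.

[7] R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* 46, 2011.

[8] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

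[9] N. Goyal, L. Rademacher. Learning convex bodies is hard. COLT 2009.

[10] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.

[11] S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.

[12] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[13] A. Kousholt, J. Schulte. Reconstruction of convex bodies from moments. arXiv:1605.06362.

[14] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.

[15] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[16] A. Najafi et al. On statistical learning of simplices: unmixing problem revisited. *Ann. Statist.* 49, 2021.

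[17] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023.

[18] V. Vapnik. *Statistical Learning Theory*, Chapter 4. Wiley, 1998.

[19] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
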